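# On the price of an unknown linear noise covariance model for counting randomly oriented endmembers in the high-dimensional regime

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study the estimation of the number $k$ of endmembers from $n$ pixels with $p$ spectral bands, when $p/n\to c$ and $k$ is fixed. The noise is Gaussian, and its covariance is only known to lie in a given linear space of dimension $d$. The whitened endmember simplex has an arbitrary shape and a uniformly random orientation. For a known covariance, the worst-case signal-to-noise threshold for consistent counting is $\sqrt c$. We prove that this threshold remains attainable with an unknown covariance if and only if $d=o(p^2)$, whatever the linear space. No bound is needed on the condition number of the noise, on the signal power or on $k$. The estimator whitens all but $o(p)$ dimensions using $o(p)$ pixels, although whitening all dimensions is impossible already for Toeplitz noise. When $d=o(p^2)$ and the noise eigenvalue distribution is tight in $(0,\infty)$, every threshold above $\sqrt c$ is attained in polynomial time.**

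***Index Terms*—hyperspectral imaging, virtual dimensionality, linear covariance models, detection limits, random matrix theory**

## I. Introduction

Before a hyperspectral image can be unmixed, one has to decide how many materials it contains. The usual procedures, e.g. [2], [3], describe a pixel with $p$ bands by

$$\mathbf y=\mathbf A\mathbf s+\mathbf v, \tag{1}$$

where the $k$ columns of $\mathbf A$ are the endmember signatures, the abundance vector $\mathbf s$ has covariance $\boldsymbol\Gamma$, and the noise $\mathbf v$ has covariance $\boldsymbol\Sigma$. The number $n$ of homogeneous pixels is often comparable to $p$, which leads to the regime $p/n\to c$ of random matrix theory [4], [5].

If $\boldsymbol\Sigma$ is known, one whitens the pixels and counts the outlying eigenvalues of their centered sample covariance matrix. This succeeds when the $k-1$ nonzero eigenvalues of $\boldsymbol\Sigma^{-1}\mathbf A\boldsymbol\Gamma\mathbf A^\top$ stay above $\sqrt c$ [6], [7]. In the worst case, no method succeeds below that value [8], [9].

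In practice $\boldsymbol\Sigma$ is unknown. Jeannin et al. [1] observe that the noise estimates used in this field lack high-dimensional guarantees. They analyse the unwhitened eigenvalues for Toeplitz noise with a smooth positive spectral density. For AR(1) noise they obtain a consistent count, given an upper bound on $k$ and a conjecture on edge fluctuations.

Other works whiten with an estimate of $\boldsymbol\Sigma$ that is consistent in operator norm. Such estimates exist, under regularity conditions, for Toeplitz [10]–[12], banded [13] and diagonal [14] covariances. All these structures are *linear covariance models* in the sense of Anderson [15]. For two unrestricted diagonal blocks, the natural method is canonical correlation analysis, which has its own phase transition [16]. To our knowledge, no criterion is available that tells which noise models can be learned without raising the detection threshold.

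In this paper, we give such a criterion for all linear models, under Gaussian noise and randomly oriented signatures: the threshold is unchanged exactly when the model has $o(p^2)$ parameters. Section II states the result. Section III builds the estimator, and Section IV proves the converse. Section V treats Toeplitz and banded profiles. It also shows that operator-norm whitening of the whole space, on which the earlier approach rests, cannot cover all Toeplitz covariances.

## II. The counting threshold in the high-dimensional regime

We observe $n$ pixels of the form (1), with $p/n\to c\in(0,\infty)$. The noise vectors are i.i.d. $\mathcal N(\mathbf 0,\boldsymbol\Sigma)$. The abundances are i.i.d. on the simplex of $\mathbb R^k$, independent of the noise, and $\boldsymbol\Gamma$ has rank $k-1$. Every Dirichlet law qualifies. The integer $k$ and the law of $\mathbf s$ are unknown and do not depend on $n$.

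***Assumption 1:*** *$\boldsymbol\Sigma$ is an unknown positive definite element of a known linear space $\mathcal L=\mathcal L_n$ of symmetric $p\times p$ matrices, of dimension $d=d_n$.*

***Assumption 2:*** *The signatures are*

$$\mathbf A=\bar{\mathbf a}\mathbf 1^\top+\boldsymbol\Sigma^{1/2}\mathbf U\mathbf H,$$

*where $\bar{\mathbf a}\in\mathbb R^p$ and $\mathbf H\in\mathbb R^{(k-1)\times k}$ are deterministic, unknown and may depend on $n$. The matrix $\mathbf U\in\mathbb R^{p\times(k-1)}$ has i.i.d. $\mathcal N(0,1/p)$ entries and is independent of the abundances and the noise.*

Thus $\mathbf H$ gives the shape of the whitened simplex, and $\mathbf U$ gives its orientation, as in the i.i.d. model of [7]. Let $\theta_1\ge\dots\ge\theta_{k-1}$ be the eigenvalues of $\boldsymbol\Theta=\mathbf H\boldsymbol\Gamma\mathbf H^\top$. Since $\mathbf U^\top\mathbf U\to\mathbf I$, they are the $k-1$ largest eigenvalues of $\boldsymbol\Sigma^{-1}\mathbf A\boldsymbol\Gamma\mathbf A^\top$, up to factors $1+o_{\mathbb P}(1)$.

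A *scene* is a sequence of such models. Its *strength* is $\liminf\theta_{k-1}$, or $+\infty$ if $k=1$. An estimator is *consistent* on a scene if $\mathbb P(\hat k_n=k)\to1$. The *counting threshold* $\theta_*(\mathcal L)$ is the infimum of the $\theta$ for which some estimator is consistent on all scenes of strength larger than $\theta$.

***Theorem 1:*** *Let Assumptions 1 and 2 hold, and set $\delta=\limsup d/p^2$. There are $C,\delta_0>0$, depending only on $c$, such that*

$$\theta_*(\mathcal L)\ge\sqrt c+\delta^3/C, \tag{2}$$

$$\theta_*(\mathcal L)\le\sqrt c+C\delta^{1/24}\quad\text{if }\delta\le\delta_0. \tag{3}$$

*In particular,*

$$\theta_*(\mathcal L)=\sqrt c\iff d=o(p^2).$$

*In that case, a single estimator is consistent on all scenes of strength larger than $\sqrt c$.*

Inequality (3) and the last assertion are proved in Section III, and (2) in Section IV.

***Remark 1:*** We do not claim that the exponents in (2) and (3) are sharp, or that the general estimator runs in polynomial time. The theorem does not cover every deterministic $\mathbf A$. For instance, if $\mathcal L$ is the Toeplitz space and two signatures differ by a constant vector, their contribution to the covariance lies in $\mathcal L$.

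We write $\|\cdot\|$ for the operator or Euclidean norm, and $\|\cdot\|_F$, $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product. Constants $C$ depend only on $c$ and may change from line to line. "W.h.p." means with probability tending to one. A matrix is *standard* if its entries are i.i.d. $\mathcal N(0,1)$. We use four known results.

- **(R1)** [17] The singular values of a standard $a\times b$ matrix, $a\le b$, lie within $\sqrt a+t$ of $\sqrt b$ with probability at least $1-2e^{-t^2/2}$.
- **(R2)** [18] Let $\mathbf M_l$ be symmetric matrices of size at most $p$, with $\sum_l\langle\mathbf M_l,\mathbf M\rangle^2\le\|\mathbf M\|_F^2$ for all $\mathbf M$. For i.i.d. standard normal $g_l$,
$$\mathbb E\Big\|\sum_l g_l\mathbf M_l\Big\|\le C\Big\|\sum_l\mathbf M_l^2\Big\|^{1/2}+C\log^{3/2}p.$$
- **(R3)** [6] Let $\mathbf Z$ be standard $q\times n'$ with $q/n'\to c'$, let $\mathbf P$ be an orthogonal projector of fixed rank $j$, and let $t>\sqrt{c'}$. The $j$ largest eigenvalues of $\mathbf Z(\mathbf I+t\mathbf P/c')\mathbf Z^\top/n'$ converge to $(1+\sqrt{c'})^2+(t-\sqrt{c'})^2/t$.
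- **(R4)** [19] If $\zeta$ is a centered $L$-Lipschitz function of a uniform orthonormal pair in $\mathbb R^p$, then $\mathbb Ee^{\zeta}\le e^{CL^2/p}$ and $\mathbb Ee^{p\zeta^2/(CL^2)}\le2$.

## III. The case of few noise parameters

### A. The estimator

Take a convergent sequence $\varepsilon=\varepsilon_n$ and a sequence $K=K_n$ such that

$$\frac1{\log p}\le\varepsilon\le\varepsilon_0,\qquad \frac{100}\varepsilon\le K\le\log^2p,\qquad K^4d\le\varepsilon^8p^2, \tag{4}$$

where $\varepsilon_0$ is a small constant depending on $c$. Set $m=\lceil\varepsilon p\rceil$, $q=\lfloor(1-5\varepsilon)p\rfloor$ and $n'=n-3m-4$.

Split the pixels into three batches of size $m+1$ and one of size $n'+1$. Center each batch by multiplying it on the right by an orthonormal basis of $\mathbf 1^\perp$. This gives

$$\mathbf Y_i=\boldsymbol\Sigma^{1/2}(\mathbf U\mathbf X_i+\mathbf Z_i),\qquad i=1,\dots,4,$$

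with $m_i=m,m,m,n'$ columns and independent standard $\mathbf Z_i$. Since $\boldsymbol\Gamma$ is positive definite on $\mathbf 1^\perp$, the law of large numbers gives

$$(1-o_{\mathbb P}(1))\,m_i\boldsymbol\Theta\preceq\mathbf X_i\mathbf X_i^\top\preceq(1+o_{\mathbb P}(1))\,m_i\boldsymbol\Theta. \tag{5}$$

In this section we condition on the abundances.

**Step 1 (rough estimate).** Call a positive definite $\mathbf T\in\mathcal L$ *admissible* if $p^{-1}\mathbf Y_1^\top\mathbf T^{-1}\mathbf Y_1$ has at most $\sqrt p$ eigenvalues larger than $5$. Write $\mathbf T\sqsubseteq\mathbf T'$ if at most $\varepsilon p/4$ eigenvalues of $\mathbf T'^{-1}\mathbf T$ exceed $K$. Choose an admissible $\hat{\mathbf T}$ such that $\hat{\mathbf T}\sqsubseteq\mathbf T$ for every admissible $\mathbf T$.

**Step 2 (removal of large variances).** Let $\mathbf W_1=\mathbf O^\top\hat{\mathbf T}^{-1/2}$, where $\mathbf O$ is an orthonormal basis of the orthogonal complement of the columns of $\hat{\mathbf T}^{-1/2}[\mathbf Y_1,\mathbf Y_2]$.

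**Step 3 (least squares).** Let $(\mathbf B_l)$ be a Frobenius-orthonormal basis of $\mathbf W_1\mathcal L\mathbf W_1^\top$, and let $\mathcal P_1$ be the orthogonal projection onto this space. Let $\boldsymbol\Pi$ be the spectral projector of $\sum_l\mathbf B_l^2$ onto its eigenvalues at most $d/(\varepsilon p)$. Set

$$\hat{\boldsymbol\Omega}=\mathcal P_1\big(m^{-1}\mathbf W_1\mathbf Y_3\mathbf Y_3^\top\mathbf W_1^\top\big).$$

Let $\mathbf W_2$ have the rows $\omega^{-1/2}\mathbf e^\top$, where $(\omega,\mathbf e)$ runs over the orthonormal eigenpairs of $\boldsymbol\Pi\hat{\boldsymbol\Omega}\boldsymbol\Pi$ with $\omega\ge1/(2K)$. Set $\mathbf W=\mathbf O'^\top\mathbf W_2\mathbf W_1$, where $\mathbf O'$ has $q$ orthonormal columns orthogonal to those of $\mathbf W_2\mathbf W_1\mathbf Y_3$.

**Step 4 (count).** Return

$$\hat k_n=1+\#\Big\{i:\ \lambda_i\big(\mathbf W\mathbf Y_4\mathbf Y_4^\top\mathbf W^\top/n'\big)>(1+2\varepsilon)\big(1+\sqrt{q/n'}\big)^2\Big\}.$$

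If a step cannot be carried out, return $1$. All selection rules are semialgebraic, so measurable choices exist.

***Theorem 2:*** *Under Assumptions 1 and 2 and condition (4), w.h.p. $\mathbf W$ is well defined and*

$$\|\mathbf W\boldsymbol\Sigma\mathbf W^\top-\mathbf I_q\|\le\varepsilon. \tag{6}$$

*Moreover, $\hat k_n$ is consistent on every scene of strength larger than $\sqrt c+C\sqrt{\lim\varepsilon}$.*

### B. Three lemmas

Step 1 needs a deviation bound that is uniform over the unbounded set $\mathcal L$. A covering number of order $p^d$ would be too large to reach all $d=o(p^2)$. The first lemma avoids both problems. It adapts the classical rank argument for entrywise powers of a perturbed identity matrix, see [20].

***Lemma 1:*** *Let $\mathcal M$ be a $d$-dimensional space of symmetric $p\times p$ matrices, and let $\mathcal R=\{(\mathbf I+\mathbf T^2)^{-1}:\mathbf T\in\mathcal M\}$. If $N:=\binom{p^2+d}{d}<e^{t^2p^2/4}$, then $\mathcal R$ contains a $t\sqrt p$-net of at most $N$ points for the Frobenius norm.*

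*Proof:* The $2p\times p$ matrix $\mathbf O_{\mathbf T}=\binom{\mathbf I}{\mathbf T}(\mathbf I+\mathbf T^2)^{-1/2}$ has orthonormal columns. The upper left block of the projector $\mathbf O_{\mathbf T}\mathbf O_{\mathbf T}^\top$ is $\mathbf R_{\mathbf T}=(\mathbf I+\mathbf T^2)^{-1}$. Put

$$\kappa(\mathbf T,\mathbf T')=\det(\mathbf O_{\mathbf T}^\top\mathbf O_{\mathbf T'})=\frac{\det(\mathbf I+\mathbf T\mathbf T')}{\sqrt{\det(\mathbf I+\mathbf T^2)\det(\mathbf I+\mathbf T'^2)}}.$$

If $\sigma_i$ are the singular values of $\mathbf O_{\mathbf T}^\top\mathbf O_{\mathbf T'}$, the squared Frobenius distance between the two projectors is $2\sum_i(1-\sigma_i^2)$. Hence

$$|\kappa(\mathbf T,\mathbf T')|=\prod_i\sigma_i\le\exp\big(-\tfrac14\|\mathbf R_{\mathbf T}-\mathbf R_{\mathbf T'}\|_F^2\big).$$

Suppose that $\mathbf R_{\mathbf T_0},\dots,\mathbf R_{\mathbf T_N}$ are at mutual distance at least $t\sqrt p$. The matrix $(\kappa(\mathbf T_i,\mathbf T_j)^p)_{i,j}$ has unit diagonal, and its other entries have modulus at most $e^{-t^2p^2/4}<1/N$. It therefore has rank $N+1$.

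Up to diagonal scalings, its rows are evaluations of the functions $\mathbf T\mapsto\det(\mathbf I+\mathbf T_i\mathbf T)^p$. These are polynomials of degree at most $p^2$ in $d$ variables, so the rank is at most $N$, a contradiction. A maximal separated set is thus the required net. ∎

***Lemma 2:*** *W.h.p., $\hat{\mathbf T}$ exists and $\boldsymbol\Sigma\sqsubseteq\hat{\mathbf T}\sqsubseteq\boldsymbol\Sigma$.*

*Proof:* It suffices to show that $\boldsymbol\Sigma$ is admissible and that $\boldsymbol\Sigma\sqsubseteq\mathbf T$ for every admissible $\mathbf T$. By (R1), $\|\mathbf Z_1\|^2\le5p$ w.h.p. Since $\mathbf U\mathbf X_1$ has rank less than $k$, $\boldsymbol\Sigma$ is then admissible.

By (4), $d\le\varepsilon^{12}p^2$, so $\log\binom{p^2+d}d\le\varepsilon^{11}p^2$. Apply Lemma 1 to $\mathcal M=\boldsymbol\Sigma^{-1/2}\mathcal L\boldsymbol\Sigma^{-1/2}$ with $t=\varepsilon^2$. We claim that w.h.p.

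$$\sup_{\mathbf R\in\mathcal R}\big|\langle\mathbf R,\mathbf Z_1\mathbf Z_1^\top-m\mathbf I\rangle\big|\le\varepsilon mp/32. \tag{7}$$

For fixed $\mathbf R$, the inner product is a sum of $mp$ independent centered $\chi_1^2$ variables with weights in $[0,1]$. By Bernstein's inequality, its modulus exceeds $\varepsilon mp/64$ with probability at most $2e^{-\varepsilon^3p^2/C}$. A union bound handles the net. Also $\|\mathbf Z_1\mathbf Z_1^\top-m\mathbf I\|_F\le6p\sqrt m$, so passing from the net to $\mathcal R$ costs at most $6\varepsilon^{3/2}mp\le\varepsilon mp/64$. This proves (7).

Let $\mathbf T\in\mathcal L$ be positive definite, with $\boldsymbol\Sigma\not\sqsubseteq\mathbf T$. Then $\tilde{\mathbf T}=K\boldsymbol\Sigma^{-1/2}\mathbf T\boldsymbol\Sigma^{-1/2}$ has more than $\varepsilon p/4$ eigenvalues below $1$. So $\mathbf R=(\mathbf I+\tilde{\mathbf T}^2)^{-1}$ has trace at least $\varepsilon p/8$.

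The $m$ eigenvalues of $p^{-1}\mathbf Z_1^\top\mathbf R\mathbf Z_1$ lie in $[0,5]$, and by (7) their mean is at least $3\varepsilon/32$. At least $\varepsilon m/160$ of them are therefore at least $\varepsilon/16$. Now $\boldsymbol\Sigma^{1/2}\mathbf T^{-1}\boldsymbol\Sigma^{1/2}=K\tilde{\mathbf T}^{-1}\succeq K\mathbf R$ and $K\varepsilon/16>5$. By singular value interlacing, $p^{-1}\mathbf Y_1^\top\mathbf T^{-1}\mathbf Y_1$ has at least $\varepsilon m/160-k>\sqrt p$ eigenvalues above $5$. So $\mathbf T$ is not admissible. ∎

The last lemma accounts for the signal contained in the first three batches.

***Lemma 3:*** *Let $\mathbf M$ be a function of $\mathbf Y_1,\dots,\mathbf Y_i$ with $\mathbf M[\mathbf Y_1,\dots,\mathbf Y_i]=\mathbf 0$. Given these batches, $\mathbf M\mathbf Y_{i+1}$ has the law of $(\mathbf M\boldsymbol\Sigma\mathbf M^\top)^{1/2}\mathbf Z\mathbf D_i^{1/2}$, where $\mathbf Z$ is standard and*

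$$\mathbf D_i=\mathbf I+\mathbf X_{i+1}^\top\Big(p\mathbf I+\sum_{l\le i}\mathbf X_l\mathbf X_l^\top\Big)^{-1}\mathbf X_{i+1}.$$

*Proof:* By Gaussian conditioning, $\mathbf U=\boldsymbol\Sigma^{-1/2}[\mathbf Y_1,\dots,\mathbf Y_i]\boldsymbol\Xi+\mathbf U'$. Here $\boldsymbol\Xi$ depends only on the abundances, and $\mathbf U'$ is independent of the first $i$ batches, with i.i.d. rows $\mathcal N(\mathbf 0,(p\mathbf I+\sum_{l\le i}\mathbf X_l\mathbf X_l^\top)^{-1})$. Thus $\mathbf M\mathbf Y_{i+1}=\mathbf M\boldsymbol\Sigma^{1/2}(\mathbf U'\mathbf X_{i+1}+\mathbf Z_{i+1})$, and the last factor has i.i.d. rows $\mathcal N(\mathbf 0,\mathbf D_i)$. ∎

### C. Proof of Theorem 2

*Analysis of Step 2.* Put $\boldsymbol\Omega=\mathbf W_1\boldsymbol\Sigma\mathbf W_1^\top$. By Lemma 2 and interlacing, at most $\varepsilon p/4$ of its eigenvalues are below $1/K$. We bound its norm by the randomized range-finder argument of [21].

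Split the right singular vectors of $\hat{\mathbf T}^{-1/2}\boldsymbol\Sigma^{1/2}$ into $\mathbf V_a$, for singular values above $\sqrt K$, and $\mathbf V_b$, for the others. By Lemma 2, $\mathbf V_a$ has at most $m/4$ columns. Let $\mathbf Z$ be the restriction of $\mathbf Z_2$ to an $(m-k)$-dimensional subspace of $\ker\mathbf X_2$. It is standard and independent of $\hat{\mathbf T}$. As $\mathbf W_1\mathbf Y_2=\mathbf 0$,

$$(\mathbf W_1\boldsymbol\Sigma^{1/2}\mathbf V_a)\,\mathbf V_a^\top\mathbf Z=-(\mathbf W_1\boldsymbol\Sigma^{1/2}\mathbf V_b)\,\mathbf V_b^\top\mathbf Z.$$

We have $\|\mathbf W_1\boldsymbol\Sigma^{1/2}\mathbf V_b\|\le\sqrt K$. By (R1), w.h.p. $\|\mathbf Z\|^2\le5p$ and the smallest singular value of $\mathbf V_a^\top\mathbf Z$ is at least $\sqrt m/3$. Therefore

$$\|\boldsymbol\Omega\|\le CK/\varepsilon. \tag{8}$$

*Analysis of Step 3.* Condition on the first two batches. By Lemma 3, we may take $\mathbf W_1\mathbf Y_3=\boldsymbol\Omega^{1/2}\mathbf Z\mathbf D^{1/2}$ with $\mathbf D=\mathbf D_2$. By (5), w.h.p. $\mathbf D-\mathbf I$ has norm at most $1$, and its rank is less than $k$. Define the seminorm

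$$\Phi(\mathbf M)=m^{-1}\big\|\boldsymbol\Pi\,\mathcal P_1(\boldsymbol\Omega^{1/2}\mathbf M\boldsymbol\Omega^{1/2})\,\boldsymbol\Pi\big\|,$$

and let $\chi=\Phi(\mathbf Z\mathbf D\mathbf Z^\top-(\operatorname{tr}\mathbf D)\mathbf I)$. Since $\mathcal P_1\boldsymbol\Omega=\boldsymbol\Omega$,

$$\|\boldsymbol\Pi(\hat{\boldsymbol\Omega}-\boldsymbol\Omega)\boldsymbol\Pi\|\le\chi+k\|\boldsymbol\Omega\|/m.$$

Let $\mathbf Z'$ be an independent copy of $\mathbf Z$. Jensen's inequality and a rotation of $(\mathbf Z,\mathbf Z')$ by $\pi/4$ give

$$\mathbb E\chi\le\mathbb E\Phi(\mathbf Z\mathbf D\mathbf Z^\top-\mathbf Z'\mathbf D\mathbf Z'^\top)=\mathbb E\Phi(\mathbf Z\mathbf D\mathbf Z'^\top+\mathbf Z'\mathbf D\mathbf Z^\top).$$

In the last term, the coordinates of the projected matrix in the basis $(\mathbf B_l)$ are $2\langle\mathbf Z,\boldsymbol\Omega^{1/2}\mathbf B_l\boldsymbol\Omega^{1/2}\mathbf Z'\mathbf D\rangle$. Given $\mathbf Z'$, they form a centered Gaussian vector with covariance at most $16\|\boldsymbol\Omega\|^2\|\mathbf Z'\|^2\mathbf I$. Increasing a Gaussian covariance increases the mean of a convex function, so

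$$\mathbb E\chi\le\frac{C\|\boldsymbol\Omega\|\sqrt p}m\,\mathbb E\Big\|\sum_lg_l\boldsymbol\Pi\mathbf B_l\boldsymbol\Pi\Big\|.$$

The matrices $\boldsymbol\Pi\mathbf B_l\boldsymbol\Pi$ satisfy the hypothesis of (R2), and $\|\sum_l(\boldsymbol\Pi\mathbf B_l\boldsymbol\Pi)^2\|\le d/(\varepsilon p)$ by the choice of $\boldsymbol\Pi$. (Discarding a small subspace before applying [18] is similar in spirit to [22].) With (4) and (8), we get

$$\mathbb E\chi\le CK\varepsilon^{-5/2}\frac{\sqrt d}p+p^{-1/2+o(1)}\le\frac{C\varepsilon^{3/2}}K+p^{-1/2+o(1)}.$$

The gradient of $\chi$ in $\mathbf Z$ has norm at most $4\|\boldsymbol\Omega\|\|\mathbf Z\|/m$. The Gaussian Poincaré inequality thus gives $\operatorname{Var}\chi\le p^{-1+o(1)}$. Since $\varepsilon/K\ge\log^{-3}p$, w.h.p.

$$\|\boldsymbol\Pi(\hat{\boldsymbol\Omega}-\boldsymbol\Omega)\boldsymbol\Pi\|\le\varepsilon/(2K). \tag{9}$$

As $\operatorname{tr}\sum_l\mathbf B_l^2\le d$, the projector $\boldsymbol\Pi$ discards at most $\varepsilon p$ dimensions. By interlacing and (9), $\mathbf W_2$ has at least $p-2m-\frac54\varepsilon p\ge q+m$ rows, so $\mathbf W$ is well defined. Finally, $\mathbf W_2=\mathbf W_2\boldsymbol\Pi$, $\mathbf W_2\hat{\boldsymbol\Omega}\mathbf W_2^\top=\mathbf I$ and $\|\mathbf W_2\|^2\le2K$. Hence (9) implies (6).

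*Analysis of Step 4.* By Lemma 3 and (6), the eigenvalues in Step 4 are within factors $1\pm\varepsilon$ of those of $\mathbf Z\mathbf D_3\mathbf Z^\top/n'$, with $\mathbf Z$ standard $q\times n'$. Since $\mathbf D_3-\mathbf I$ has rank less than $k$, the $k$-th eigenvalue of this matrix is at most $\|\mathbf Z\|^2/n'$. So $\hat k_n\le k$ w.h.p., by (R1).

Let $\bar\varepsilon=\lim\varepsilon$ and $c'=\lim q/n'=c+O(\bar\varepsilon)$. Suppose that $k\ge2$ and that the strength exceeds some $\theta\le\sqrt c+1$. By (5), w.h.p. the $k-1$ nonzero eigenvalues of $\mathbf D_3-\mathbf I$ are at least

$$(1-o(1))\frac{n'\theta_{k-1}}{p+3m\theta_{k-1}}\ge\frac t{c'},\qquad t=\frac{(1-5\bar\varepsilon)\theta}{1+3\bar\varepsilon\theta}.$$

The eigenvalues of $\mathbf Z\mathbf D_3\mathbf Z^\top$ are monotone in $\mathbf D_3$. By (R3), $\hat k_n\ge k$ w.h.p. as soon as $t>\sqrt{c'}$ and

$$(1-\bar\varepsilon)(t-\sqrt{c'})^2/t>3\bar\varepsilon(1+\sqrt{c'})^2.$$

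Both conditions hold if $\theta>\sqrt c+C\sqrt{\bar\varepsilon}$. ∎

To deduce (3), take $K=100/\varepsilon$. If $0<\delta\le\delta_0$, choose $\varepsilon=(2\cdot10^8\delta)^{1/12}$. If $\delta=0$, choose $\varepsilon=\max\{(10^8d/p^2)^{1/12},1/\log p\}\to0$, which also proves the last assertion of Theorem 1.

## IV. The case of quadratically many noise parameters

***Theorem 3:*** *Suppose that $d\ge\delta p^2$ for infinitely many $n$, where $0<\delta\le1$. There is $\theta_0\ge\sqrt c+\delta^3/C$ such that no estimator is consistent both on all scenes with $k=1$ and on all scenes with $k=2$, Dirichlet$(\frac12,\frac12)$ abundances and strength $\theta_0$.*

We use the second moment method, as in [9], with a random noise covariance. Mixing over that covariance makes the null law hard to handle, so we also give the observer a matrix $\mathbf T$. With one endmember, $\mathbf T$ is the true noise covariance. With two, it is shifted by a small multiple of the part of the signal that $\mathcal L$ can imitate. The shift hides more information than it reveals.

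Let $\mathbf u,\mathbf u'$ be independent and uniform on the unit sphere, and write

$$\mathbf u'=\rho\,\mathbf u+\sqrt{1-\rho^2}\,\mathbf w.$$

Here $(\mathbf u,\mathbf w)$ is a uniform orthonormal pair independent of $\rho$, and $\|\mathbf u'-\mathbf w\|\le2|\rho|$. We denote by $\mathbb E_\rho$ the expectation given $\rho$. The density of $\rho$ is at most

$$\sqrt p\,(1-\rho^2)^{(p-3)/2}\le C\sqrt p\,\exp(-p\rho^2/2-p\rho^4/4). \tag{10}$$

***Lemma 4:*** *Let $\mathbf u\mapsto\mathbf M(\mathbf u)$ take values in the symmetric matrices, be bounded by $\beta$ and be $\beta$-Lipschitz in Frobenius norm. Suppose that $|\mathbb E\operatorname{tr}\mathbf M(\mathbf u)|\le1$. For $\beta$ below an absolute constant,*

$$\log\mathbb E_\rho\,e^{p\,\mathbf u'^\top\mathbf M(\mathbf u)\mathbf u'}\le p\rho^2\big(\mathbb E[\mathbf u^\top\mathbf M(\mathbf u)\mathbf u]+C\beta^2\big)+C.$$

*Proof:* Given $\mathbf u$, we have $\mathbb Ee^{\mathbf a^\top\mathbf w}\le e^{\|\mathbf a\|^2/(2p-2)}$ for every vector $\mathbf a$. If $\mathbf M_0$ is symmetric and traceless on $\mathbf u^\perp$, with $\|\mathbf M_0\|\le1/4$, Jensen's inequality gives

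$$\mathbb Ee^{(p-1)\mathbf w^\top\mathbf M_0\mathbf w}\le\mathbb Ee^{\mathbf g^\top\mathbf M_0\mathbf g}\le e^{2\|\mathbf M_0\|_F^2},$$

where $\mathbf g$ is standard in $\mathbf u^\perp$. Expand $\mathbf u'$ and apply the Cauchy–Schwarz inequality to the terms that are linear and quadratic in $\mathbf w$. The expectation over $\mathbf w$ is at most

$$\exp\Big(p\rho^2\mathbf u^\top\mathbf M\mathbf u+\tfrac{p(1-\rho^2)}{p-1}\operatorname{tr}\mathbf M+Cp\rho^2\beta^2+C\Big).$$

This exponent is $C\beta(p\rho^2+\sqrt p)$-Lipschitz in $\mathbf u$, and (R4) concludes. ∎

*Proof of Theorem 3:*

*1) Two laws.* Multiplying the pixels by a known matrix, we may assume that $\mathbf I\in\mathcal L$. The orthogonal projection $\mathcal P$ onto $\mathcal L$ then preserves traces. Let $(\mathbf B_l)$ now be an orthonormal basis of $\mathcal L$. For a small $\tau>0$, set

$$\theta_0=\sqrt c+\tau^{3/2},\qquad\sigma^2=2\sqrt c\,\tau,\qquad\mathbf G=\frac\sigma{\sqrt p}\sum_lg_l\mathbf B_l,\qquad\mathbf E(\mathbf u)=\tau\mathcal P(\mathbf u\mathbf u^\top).$$

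The sum $\sum_lg_l\mathbf B_l$ is the projection of a standard Gaussian element of the space of symmetric matrices. By Jensen's inequality its mean norm is at most $\sqrt{2p}$. By Gaussian concentration, $\|\mathbf G\|\le2\sigma$ w.h.p.

Take $\bar{\mathbf a}=\mathbf 0$ and, for $k=2$, $\mathbf H=\sqrt{2\theta_0}\,(1,-1)$. A pixel is then

$$\mathbf y=\sqrt\theta\,x\,\boldsymbol\Sigma^{1/2}\mathbf u+\mathbf v,\qquad x=\sqrt2(s_1-s_2),$$

where $\mathbf u=\mathbf U/\|\mathbf U\|$ and $\theta=\theta_0\|\mathbf U\|^2$. We condition on $\theta$, which lies in $[\sqrt c,\sqrt c+2\tau^{3/2}]$ w.h.p. All bounds below are uniform on that interval, for $n$ large in terms of $\tau$.

Define two measures for a matrix $\mathbf T$ and the $n$ pixels.

- Under $\mathbb P_1$, $k=1$ and $\mathbf T=\boldsymbol\Sigma=\mathbf I+\mathbf G$. On the negligible event $\|\mathbf G\|>1/2$, the pixels are drawn arbitrarily.
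- Under $\mathbb P_2$, $k=2$, $\boldsymbol\Sigma=\mathbf I+\mathbf G$ and $\mathbf T=\boldsymbol\Sigma+\mathbf E(\mathbf u)$. This measure is restricted to $\|\mathbf G\|\le2\sigma$ and has mass $1-o(1)$.

Consistency for every sequence $\boldsymbol\Sigma$ implies consistency uniformly in $\boldsymbol\Sigma$. A consistent estimator would thus satisfy $\mathbb P_1(\hat k_n=2)\to0$ and $\mathbb P_2(\hat k_n=2)\to1$, after averaging over $\theta$. By the Cauchy–Schwarz inequality, it suffices to prove that $L=d\mathbb P_2/d\mathbb P_1$ has a bounded second moment under $\mathbb P_1$.

*2) The second moment.* Write $L^2$ as an expectation over two independent copies of $\mathbf u$ and of the abundances. The product of the two likelihood ratios of $\mathbf T$ equals $\exp(p\sigma^{-2}\langle\mathbf E(\mathbf u),\mathbf E(\mathbf u')\rangle)$ times the likelihood ratio of the shift by $\mathbf E(\mathbf u)+\mathbf E(\mathbf u')$. We may therefore substitute

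$$\mathbf T=\mathbf S+\mathbf E(\mathbf u)+\mathbf E(\mathbf u'),$$

where $\mathbf S$ has the law of $\mathbf I+\mathbf G$ and is independent of $(\mathbf u,\mathbf u')$. The restriction in $\mathbb P_2$ forces $\|\mathbf S-\mathbf I\|\le C\sqrt\tau$. Fix such an $\mathbf S$ and drop the restriction. Define

$$\mathbf F=\mathbf S^{-1/2}\mathbf E(\mathbf u)\mathbf S^{-1/2},\qquad\mathbf b=\mathbf S^{-1/2}(\mathbf S+\mathbf E(\mathbf u'))^{1/2}\mathbf u.$$

A prime denotes the same quantity with $\mathbf u$ and $\mathbf u'$ exchanged. Put $\mathbf J=\mathbf I+\mathbf F+\mathbf F'$ and $\mathbf N=(\mathbf J-\mathbf F'\mathbf J^{-1}\mathbf F)^{-1}$.

After whitening by $\mathbf S$, each pixel contributes the integral of the product of the densities of $\mathcal N(\sqrt\theta x\mathbf b,\mathbf J-\mathbf F)$ and $\mathcal N(\sqrt\theta x'\mathbf b',\mathbf J-\mathbf F')$, divided by that of $\mathcal N(\mathbf 0,\mathbf J)$. Completing the square, this integral is

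$$\exp\big(\tfrac12\Delta+\theta xx'r-\tfrac\theta2x^2f-\tfrac\theta2x'^2f'\big),$$

where

$$r=\mathbf b^\top\mathbf N\mathbf b',\qquad f=\mathbf b^\top\mathbf N\mathbf F'\mathbf J^{-1}\mathbf b,\qquad\Delta=-\log\det(\mathbf I-\mathbf J^{-1}\mathbf F'\mathbf J^{-1}\mathbf F).$$

The variable $x$ is bounded and symmetric, with $\mathbb Ex^{2j}=\binom{2j}j2^{-j}\le j!$. So $(\mathbb Ex^{2j})^2\le(2j)!/(2^jj!)$, and

$$\mathbb Ee^{txx'}\le e^{t^2/2}. \tag{11}$$

Under the tilt $e^{txx'}$, the mean of $x^2$ is $1+O(t^2)$, by symmetry. Average over the abundances and expand the logarithm to first order in $(f,f')$. This gives $\mathbb E_1L^2\le\sup_{\mathbf S}\mathbb Ee^{\mathcal E}$, with

$$\mathcal E=\frac p{\sigma^2}\langle\mathbf E(\mathbf u),\mathbf E(\mathbf u')\rangle+\frac n2\big(\Delta+\theta^2r^2-\theta f-\theta f'\big)+Cp\big(r^2(|f|+|f'|)+f^2+f'^2\big). \tag{12}$$

*3) The size of the remainders.* Let

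$$h=\|\mathbf b-\mathbf u\|+\|\mathbf b'-\mathbf u'\|+\|\mathbf F'\mathbf u\|+\|\mathbf F\mathbf u'\|+\|\mathbf F\mathbf F'\|_F.$$

The map $\mathbf E$ is bounded by $\tau$ and is $2\tau$-Lipschitz in Frobenius norm. So $h\le C\tau$, and $h$ is $C\tau$-Lipschitz.

We claim that $\mathbb Eh^2\le C\tau^2/p$. Each of the first four terms is the norm of a matrix of Frobenius norm $O(\tau)$ applied to an independent uniform vector. For the last one, use the identity

$$\mathbb E(\mathbf u^\top\mathbf M\mathbf u)^2=\frac{(\operatorname{tr}\mathbf M)^2+2\|\mathbf M\|_F^2}{p(p+2)}, \tag{13}$$

valid for symmetric $\mathbf M$. Applied coordinatewise, it gives $\mathbb E\|\mathbf E(\mathbf u)\mathbf a\|^2\le3\tau^2\|\mathbf a\|^2/p$ for fixed $\mathbf a$. Summing over the columns $\mathbf a$ of $\mathbf S^{-1/2}\mathbf F'$ proves the claim.

Replacing $\rho$ by an independent copy $\tilde\rho$ moves $\mathbf u'$ by at most $2|\rho|+2|\tilde\rho|$. Hence

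$$\mathbb E_\rho h\le C\tau(|\rho|+p^{-1/2}). \tag{14}$$

*4) The terms $f$ and $\Delta$.* Let $\mathbf z_0=(\mathbf I+\mathbf F)^{-1}\mathbf u$ and $\mathbf z=\mathbf J^{-1}\mathbf b$. We have $\mathbf F'\mathbf z_0=\mathbf F'\mathbf u-\mathbf F'\mathbf F\mathbf z_0=O(h)$. Since $\mathbf J\mathbf z_0=\mathbf u+\mathbf F'\mathbf z_0$, also $\mathbf z-\mathbf z_0=O(h)$. The identity $\mathbf N=\mathbf J^{-1}+\mathbf J^{-1}\mathbf F'\mathbf J^{-1}\mathbf F\mathbf N$ now yields

$$f=\mathbf z^\top\mathbf F'\mathbf z+O(\|\mathbf F'\mathbf z\|^2)=\mathbf z_0^\top\mathbf F'\mathbf z_0+O(h^2),\qquad|f|\le Ch.$$

Expand $\Delta$ as a series of traces of words in $\mathbf F$ and $\mathbf F'$. Every word contains both letters, and the coefficients of the words of length $l$ have total modulus at most $C^l$. If each letter occurs at least twice, the cyclic word contains two disjoint pairs of adjacent distinct letters. Its trace then has modulus at most $\|\mathbf F\mathbf F'\|_F^2(C\tau)^{l-4}$. Collecting the other words gives

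$$\Delta=\operatorname{tr}\big(\mathbf F'\phi(\mathbf F)\big)+\operatorname{tr}\big(\mathbf F\phi(\mathbf F')\big)+O(h^2),\qquad\phi(t)=\frac t{(1+t)^2}-\frac t2.$$

Therefore (12) implies

$$\mathcal E\le\frac{n\theta^2}2r^2+p\,\mathbf u'^\top\mathbf M(\mathbf u)\mathbf u'+p\,\mathbf u^\top\mathbf M(\mathbf u')\mathbf u+Cp(r^2h+h^2), \tag{15}$$

where

$$\mathbf M(\mathbf u)=\tau\,\mathcal P\Big(\frac\tau{2\sigma^2}\mathbf u\mathbf u^\top+\frac n{2p}\mathbf S^{-1/2}\big[\phi(\mathbf F)-\theta\mathbf z_0\mathbf z_0^\top\big]\mathbf S^{-1/2}\Big).$$

This map is bounded by $C\tau$ and is $C\tau$-Lipschitz in Frobenius norm. Its mean trace is $O(\tau)$, because $\mathbb E\mathbf F=\tau\mathbf S^{-1}/p$ and $\phi(\mathbf F)-\mathbf F/2$ has nuclear norm $O(\tau^2)$. So Lemma 4 applies to $3\mathbf M$.

By the choice of $\sigma$, $\mathbf M(\mathbf u)=-\frac\tau{4\sqrt c}\mathcal P(\mathbf u\mathbf u^\top)+O(\tau^{3/2})$ in Frobenius norm. By (13), $\mathbb E\|\mathcal P(\mathbf u\mathbf u^\top)\|_F^2\ge2d/(p(p+2))\ge\delta$. Hence

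$$\mathbb E[\mathbf u^\top\mathbf M(\mathbf u)\mathbf u]\le-\frac{\tau\delta}{4\sqrt c}+C\tau^{3/2}. \tag{16}$$

This is the only use of the dimension of $\mathcal L$.

*5) The term $r$.* With $\mathbf E=\mathbf E(\mathbf u)$ and $\mathbf E'=\mathbf E(\mathbf u')$,

$$r=\mathbf u^\top(\mathbf S+\mathbf E')^{1/2}(\mathbf T-\mathbf E'\mathbf T^{-1}\mathbf E)^{-1}(\mathbf S+\mathbf E)^{1/2}\mathbf u'.$$

The matrix here is a norm-convergent power series in $\mathbf S-\mathbf I$, $\mathbf E$ and $\mathbf E'$. It equals $\mathbf I$ when $\mathbf E=\mathbf E'=\mathbf 0$. Thus

$$r=\rho-\tfrac12\mathbf u^\top(\mathbf E+\mathbf E')\mathbf u'+\xi(\mathbf u,\mathbf u'),$$

where $\xi$ is $C\tau^{3/2}$-Lipschitz and odd in $\mathbf u'$.

Since $\mathbb E\,\xi(\mathbf u,\mathbf w)=0$, we have $|\mathbb E_\rho\xi|\le C\tau^{3/2}|\rho|$. The middle term has conditional mean $-\rho\tau\,\mathbb E\|\mathcal P(\mathbf u\mathbf u^\top)\|_F^2$, whose sign is opposite to that of $\rho$. So $\bar r=\mathbb E_\rho r$ satisfies

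$$|\bar r|\le(1+C\tau^{3/2})|\rho|.$$

Given $\rho$, the variable $\zeta=r-\bar r$ is centered and $C\tau$-Lipschitz in $(\mathbf u,\mathbf w)$.

*6) Conclusion.* Young's inequality bounds the term $Cpr^2h$ in (15) by $p\rho^4/4+Cp(h^2+\zeta^2)$. Hence

$$\mathcal E\le\frac p2(1+C\tau^{3/2})\rho^2+\frac p4\rho^4+\mathcal E_0+p\,\mathbf u'^\top\mathbf M(\mathbf u)\mathbf u'+p\,\mathbf u^\top\mathbf M(\mathbf u')\mathbf u,$$

where $\mathcal E_0=n\theta^2\bar r\zeta+Cp(\zeta^2+h^2)$. By (R4) and (14), $\log\mathbb E_\rho e^{3\mathcal E_0}\le C(1+p\tau^2\rho^2)$ for small $\tau$. Apply Hölder's inequality to the last three terms, and then Lemma 4 and (16):

$$\log\mathbb E_\rho e^{\mathcal E}\le\frac p2\Big(1-\frac{\tau\delta}{\sqrt c}+C\tau^{3/2}\Big)\rho^2+\frac p4\rho^4+C.$$

Choose $\tau=\delta^2/C'$, with $C'$ large enough in terms of $c$. By (10),

$$\mathbb E_1L^2\le C\sqrt p\int_{\mathbb R}e^{-p\tau\delta\rho^2/(4\sqrt c)}\,d\rho,$$

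which is bounded in $n$. Finally, $\theta_0-\sqrt c=\tau^{3/2}=\delta^3/C'^{3/2}$. ∎

When $\delta=\limsup d/p^2$ is positive, Theorem 3 applied with $\delta/2$ gives (2). When $\delta=0$, fix $\boldsymbol\Sigma$ and take $\theta<\sqrt c$. By (10) and (11), the second moment is at most $\mathbb Ee^{n\theta^2\rho^2/2}=O(1)$. This completes the proof of Theorem 1.

## V. The special cases of Toeplitz and banded profiles

Under Assumption 2, Theorem 1 reduces each of the following cases to counting parameters.

- **Stationary noise.** The Toeplitz space has $d=p$. The threshold is $\sqrt c$ over all positive definite Toeplitz covariances, including those with long memory, spectral lines or spectral gaps.
- **Nonstationary local correlation.** If $\Sigma_{ij}=0$ for $|i-j|>b$, the threshold is $\sqrt c$ if and only if $b=o(p)$.
- **Independent groups of bands.** For unrestricted diagonal blocks, the threshold is $\sqrt c$ if and only if the largest block has size $o(p)$.

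The threshold also remains $\sqrt c$ for any finite sum of models with $d=o(p^2)$, such as stationary noise plus band-dependent sensor noise.

Only Step 1 of the estimator goes beyond linear algebra, and it can often be omitted.

***Corollary 1:*** *Suppose that $d=o(p^2)$, and let $\theta>\sqrt c$. There is an estimator using polynomially many matrix operations that is consistent on every scene of strength larger than $\theta$ for which the eigenvalue distributions of $\boldsymbol\Sigma$ are tight in $(0,\infty)$.*

*Proof:* Fix a small $\varepsilon$ and take $K=\min\{\log^2p,\varepsilon^2(p^2/d)^{1/4}\}\to\infty$. Then (4) holds, and $\boldsymbol\Sigma\sqsubseteq\mathbf I\sqsubseteq\boldsymbol\Sigma$ for large $n$. The proof of Theorem 2 applies with $\hat{\mathbf T}=\mathbf I$. ∎

This covers all the noise covariances considered in [1]. The next result shows that discarding some dimensions in (6) is necessary.

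***Proposition 1:*** *Let $\mathcal L$ be the Toeplitz space, and suppose that the $n$ pixels are pure noise. There is $\eta>0$, depending only on $c$, such that for large $n$ every data-dependent $p\times p$ matrix $\mathbf W$ satisfies*

$$\sup_{\boldsymbol\Sigma}\mathbb P\big(\|\mathbf W\boldsymbol\Sigma\mathbf W^\top-\mathbf I\|>\eta\big)\ge\tfrac12.$$

*Proof:* Let $\mathbf e=\mathbf 1/\sqrt p$. For a symmetric Toeplitz matrix $\mathbf T=(t_{|i-j|})$, we have $(\mathbf T\mathbf 1)_{i+1}-(\mathbf T\mathbf 1)_i=t_i-t_{p-i}$. Hence every vector $\mathbf a\perp\mathbf e$ with $a_i=a_{p+1-i}$ can be written as $\mathbf T_{\mathbf a}\mathbf e$, with $\mathbf T_{\mathbf a}$ Toeplitz. These vectors form a space of dimension $D=\lceil p/2\rceil-1$. Choose $2^D$ of them in the ball of radius $r$, at mutual distance at least $r/2$.

The matrices $\boldsymbol\Sigma_0=\mathbf I-(1-\mu^2)\mathbf e\mathbf e^\top$ and $\boldsymbol\Sigma_{\mathbf a}=\boldsymbol\Sigma_0+\mu\mathbf T_{\mathbf a}$ are Toeplitz. As $\mu\downarrow0$ with $p$ fixed,

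$$\boldsymbol\Sigma_0^{-1/2}\boldsymbol\Sigma_{\mathbf a}\boldsymbol\Sigma_0^{-1/2}\to\mathbf I+\mathbf e\mathbf a^\top+\mathbf a\mathbf e^\top.$$

For small $r$ and $\mu$, the $\boldsymbol\Sigma_{\mathbf a}$ are therefore positive definite, and the sample laws have Kullback–Leibler divergence at most $3nr^2$ from the law under $\boldsymbol\Sigma_0$. If $r$ is a small constant depending on $c$, Fano's inequality shows that every estimator of $\mathbf a$ errs with probability at least $1/2$ for some $\mathbf a$.

The limiting matrices above are $r/2$-separated in operator norm. So one $\mathbf W$ cannot whiten two of the $\boldsymbol\Sigma_{\mathbf a}$ within $\eta=r/20$, and a successful $\mathbf W$ would identify $\mathbf a$. ∎
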